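# Minimax rates for longitudinal shift policies with an unknown support boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal shift policies secure positivity by raising a dose only if the raised dose stays below the upper boundary of its conditional support. Their efficiency theory takes this boundary as known. We determine how far that theory extends to an unknown boundary, for a scalar dose whose density is bounded above and below on its support.

Adding one term to the sequentially doubly robust transformation makes the error from underestimating the boundary second order. Under product-rate conditions, the resulting estimator attains the known-boundary efficiency bound, allowing for censoring and competing events.

We also prove matching lower bounds. Consider uncensored Markov data with $d$ covariates, with densities bounded above and below but not assumed smooth. If the density ratios, regressions and boundaries have Hölder indices $\alpha$, $\beta$ and $\gamma\ge1$, the minimax error is $n^{-x+o(1)}$, where

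$$x=\min\Big\{\frac12,\ \frac{\alpha+\beta}{d+1},\ \frac{\gamma}{\gamma+d}+\frac{\min(\alpha,\beta)}{d+1}\Big\}.$$

The last exponent depends on the smaller of $\alpha$ and $\beta$. Thus, when $\gamma<d$, not knowing the boundary destroys rate double robustness for every estimator.

## 1 Introduction

A shift policy raises the dose a patient would have received by a fixed amount, provided that similar patients do receive the higher dose. For example, one may ask how the incidence of a complication would change if daily oxygen flow were one unit higher whenever this stays within the range used for patients with the same history. The proviso makes positivity hold by construction (Haneuse and Rotnitzky, 2013; Díaz and van der Laan, 2018). This policy is the first example in Díaz et al. (2022), who extend the sequentially doubly robust (SDR) estimator of Díaz et al. (2023) to competing risks.

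Their efficiency theorem requires that the policy not depend on the distribution of the data. For a shift policy, the analyst must therefore know the largest dose in use at every history. Two questions follow: (i) can this boundary be learned without losing efficiency, and (ii) can an accurate treatment model still compensate for an inaccurate outcome model, and conversely?

Recent work on these policies takes the support as known (Olivas-Martinez et al., 2025) or bounds the effects of policies that leave it (Koo et al., 2026). The closest work on unknown supports is that of Reiß and Selk (2017) and Baldin and Reiß (2016), who estimate functionals of the support of a Poisson process with constant intensity. In our problem, both the intensity and the function being integrated are unknown functions.

Here we answer (i) positively, under product-rate conditions (Theorem 1). The answer to (ii) is negative once the smoothness of the boundary falls below the number of covariates. Up to a factor $n^{o(1)}$, we find the minimax rate with black-box nuisance estimates at one time point (Theorem 2), and over Hölder classes for Markov data with any fixed number of time points (Theorem 3). Both results concern uncensored data and impose no smoothness on the densities themselves.

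Our estimator uses the observations that fall outside an inner estimate of the support, an idea that goes back to Good (1953) and Efron (1965). Its version for Hölder classes uses undersmoothing on separate samples (Newey and Robins, 2018), and a series expansion in the spirit of Robins et al. (2008). The black-box formulation follows Balakrishnan et al. (2023), Bonvini et al. (2024) and Jin and Syrgkanis (2025).

The lower bounds use moment matching, as in Wu and Yang (2019) and Zeng et al. (2024). We recall that this device has also been applied to rough designs (Aronow, Kallus and Lopatto, 2026; cited from memory). We claim no novelty for the terms of our rates that are already present with a known boundary. What is new is the boundary term, the estimator that attains it, and the two-scale construction showing that it is necessary.

## 2 Defining shift effects under an unknown boundary

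We use the data structure of Díaz et al. (2022), with $n$ independent participants and a fixed number $\tau$ of time points. At time $t$ we observe $(D_t,Y_t,L_t,A_t,C_t)$. Here $D_t$ indicates that the competing event has occurred, $Y_t$ that the event of interest has not, and $C_t$ that the participant remains under follow-up. The covariates are $L_t$, the dose is $A_t$, and $H_t$ is the history preceding $A_t$.

Let $R_t=1\{D_t=0,Y_t=1\}$ and $Z_t=1\{D_t=1,Y_t=1\}$, with $R_1=1$ and the conventions $R_{\tau+1}=1$, $Z_{\tau+1}=0$. All conditional laws at time $t$, and all $L_p(P)$ norms $\|\cdot\|_p$, refer to participants who are at risk and uncensored at $t$. Write $g_t(a\mid h)$ for the density of $A_t$, and $g_{C,t}(a,h)$ for the probability that $C_t=1$.

We fix a constant $M\ge10$ and measure doses in units of the shift.

**Condition 1 (Bounded densities).** There is a function $u_t$ with values in $[2,M]$ such that $g_t(a\mid h)\in[1/M,M]$ for $0\le a\le u_t(h)$, and $g_t(a\mid h)=0$ otherwise. Also, $g_{C,t}\ge1/M$.

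For a function $v$ of the history, define the policy

$$\mathsf d_v(a,h)=a+1\{a+1\le v(h)\}.$$

We often suppress the argument $h$. Starting from $q_{\tau+1}=Y_{\tau+1}$, let

$$q_t(a,h)=E\big[R_{t+1}\,q_{t+1}(\mathsf d_{u_{t+1}}(A_{t+1}),H_{t+1})+Z_{t+1}\mid C_t=1,A_t=a,H_t=h\big].$$

Our parameter is $\theta=E[q_1(\mathsf d_{u_1}(A_1),L_1)]$. Under the sequential randomization assumptions of Díaz et al. (2022, Proposition 1), it equals one minus the cumulative incidence under the policy. Our results concern $\theta$ as a functional of the observed law.

Let $\rho_t(a,h)=g_t(a-1\mid h)/g_t(a\mid h)$ on the support, and let $\nabla f(a)=f(a)-f(a-1)$. If $1\le v\le u_t$ and $f$ is bounded, a change of variables gives

$$E[f(\mathsf d_v(A_t))\mid H_t]=E\big[\big(\rho_t1\{A_t\le v\}+1\{A_t>v-1\}\big)f(A_t)\mid H_t\big],\tag{1}$$

$$E[f(\mathsf d_{u_t}(A_t))-f(\mathsf d_v(A_t))\mid H_t]=E\big[1\{A_t>v\}\,\rho_t\,\nabla f(A_t)\mid H_t\big].\tag{2}$$

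**Remark 1 (Plugging in a boundary).** Run with $v$ in place of $u$, the SDR estimator targets the effect of $\mathsf d_v$. If $\tau=1$ and $\nabla q$ is bounded below by a positive constant, (2) shows that this differs from $\theta$ by a quantity of order $\|u-v\|_1$. The usual rate for a $\gamma$-smooth boundary in $d$ covariates is $n^{-\gamma/(\gamma+d)}$ (Korostelev and Tsybakov, 1993). This is $o(n^{-1/2})$ only if $\gamma>d$.

## 3 Efficient estimation via boundary-corrected sequential regression

The integrand on the right of (2) does not involve $u_t$, because a dose observed above $v$ is itself evidence that the dose is feasible. This suggests the following transformation.

Take bounded functions $\rho_t'$, $1/g_{C,t}'$, $q_t'$, and candidate boundaries $v_t$. Put $w_t'=\rho_t'+1\{a>v_t-1\}$ and $\varphi_{\tau+1}'=Y_{\tau+1}$. For $t=\tau,\dots,1$, define $\tilde Y_{t+1}=R_{t+1}\varphi_{t+1}'+Z_{t+1}$ and

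$$\varphi_t'=q_t'(\mathsf d_{v_t}(A_t))+\frac{w_t'\,C_t}{g_{C,t}'}\{\tilde Y_{t+1}-q_t'(A_t)\}+1\{A_t>v_t\}\,\rho_t'\,\nabla q_t'(A_t).\tag{3}$$

Write $\varphi_t$ for (3) evaluated at the true functions and at $v_t=u_t$. The last term then vanishes, and $\varphi_1-\theta$ is the efficient influence function for known boundaries (Díaz et al., 2022, Section 3).

Regression errors are measured against

$$q_t^\dagger(a,h)=E[\tilde Y_{t+1}\mid C_t=1,A_t=a,H_t=h],\qquad e_t=q_t^\dagger-q_t'.$$

**Proposition 1 (Second-order remainder).** *Assume Condition 1 and $1\le v_t\le u_t$. Then $E[\varphi_t'\mid H_t]=E[q_t^\dagger(\mathsf d_{u_t}(A_t))\mid H_t]+\mathrm{Rem}_t(H_t)$, where*

$$\begin{aligned}\mathrm{Rem}_t={}&E\Big[\Big\{\rho_t'-\rho_t+w_t'\Big(\frac{g_{C,t}}{g_{C,t}'}-1\Big)\Big\}e_t(A_t)\,\Big|\,H_t\Big]\\&+E\Big[1\{A_t>v_t\}\big\{(\rho_t'-\rho_t)\nabla q_t'(A_t)+\rho_t\,e_t(A_t-1)\big\}\,\Big|\,H_t\Big].\end{aligned}\tag{4}$$

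The boundary error enters only in products with other errors.

To construct the estimator, split the sample into a fixed number of folds of comparable size. For each fold, carry out Steps 1 and 2 using only the other folds.

**Step 1.** Obtain $\hat\rho_t$, $\hat g_{C,t}$ and a lower estimate $\hat v_t$ of $u_t$. Lemma 1 in the appendix gives one such estimate.

**Step 2.** For $t=\tau,\dots,1$, compute $\tilde Y_{t+1}$ from (3). Obtain $\hat q_t$ by regressing it on $(A_t,H_t)$ among participants with $C_t=R_t=1$.

**Step 3.** Evaluate the fitted $\hat\varphi_1$ on each held-out fold, and let $\hat\theta$ be the average of the $n$ values.

Fix $p\in[2,\infty]$. Taking maxima over folds, let

$$\epsilon_{\rho,t}=\|\hat\rho_t-\rho_t\|_p,\quad\epsilon_{q,t}=\|\hat q_t-q_t^\dagger\|_p,\quad\epsilon_{C,t}=\|\hat g_{C,t}-g_{C,t}\|_2,\quad b_t=\|u_t-\hat v_t\|_1,$$

$$r_n=\sum_{t=1}^\tau\Big[(\epsilon_{\rho,t}+\epsilon_{C,t})\epsilon_{q,t}+\min\big\{b_t,\ b_t^{1-1/p}(\epsilon_{\rho,t}+\epsilon_{q,t})\big\}\Big].$$

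**Theorem 1 (Rate and weak convergence).** *Assume Condition 1. Suppose that $\hat\rho_t$, $1/\hat g_{C,t}$ and $\hat q_t$ are uniformly bounded, and that $1\le\hat v_t\le u_t$ with probability tending to one.*

*(i) We have $\hat\theta-\theta=O_P(n^{-1/2}+r_n)$.*

*(ii) If all four errors are $o_P(1)$ at each $t$ and $r_n=o_P(n^{-1/2})$, then $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\operatorname{var}\varphi_1)$.*

Under the conditions of (ii), learning the boundary costs nothing asymptotically.

## 4 Minimax rates

Let $\mathcal H(s)$ be the Hölder ball of index $s$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $M$, and the highest of these are Hölder continuous of order $s-\lceil s\rceil+1$ with constant $M$. The *minimax error* of a model is $\inf_{\tilde\theta}\sup_PE_P|\tilde\theta-\theta(P)|$.

**Condition 2 (Uncensored Markov data).** There is no censoring, and $L_t\in[0,1]^d$. The law of $A_t$ depends on the past only through $L_t$, and that of $(D_{t+1},Y_{t+1},L_{t+1})$ only through $(A_t,L_t)$. For $t\le\tau$, the measure $P(R_t=1,L_t\in\cdot\mid A_{t-1},H_{t-1})$ has a density with values in $[1/M,M]$.

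### 4.1 Black-box nuisance estimates

Let $\tau=1$. Given pilot functions $\rho',q'$ bounded by $M^2$, consider all laws satisfying Conditions 1 and 2 with

$$u\in\mathcal H(\gamma),\qquad\|\rho'-\rho\|_p\le\epsilon_\rho,\qquad\|q'-q\|_p\le\epsilon_q.$$

Let $\mathfrak R_n$ be the supremum, over pilots, of the minimax error of this model.

**Theorem 2 (Optimality of the remainder).** *Fix $\gamma>0$ and $p\in[2,\infty]$, and put $b_*=n^{-\gamma/(\gamma+d)}$. For any sequences $\epsilon_\rho,\epsilon_q\in[0,1]$,*

$$\mathfrak R_n=n^{o(1)}\Big[n^{-1/2}+\epsilon_\rho\epsilon_q+\min\big\{b_*,\ b_*^{1-1/p}(\epsilon_\rho+\epsilon_q)\big\}\Big].$$

Suppose that one nuisance function is known exactly and the other is unrestricted. With a known boundary, the rate is $n^{-1/2}$. With an unknown boundary and $\gamma<d$, no estimator improves on the plug-in rate $b_*$ by a power of $n$.

If instead both pilots have uniform error $n^{-1/4}$, the correction lowers the smoothness threshold for the parametric rate from $\gamma=d$ to $\gamma=d/3$. No method lowers it further.

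### 4.2 Smooth nuisance functions

**Condition 3 (Smoothness).** For each $t$, $u_t\in\mathcal H(\gamma_t)$ with $\gamma_t\ge1$. On $\{1\le a\le u_t\}$, $\rho_t$ agrees with a member of $\mathcal H(\alpha_t)$. On $\{0\le a\le u_t\}$, $q_t$ agrees with a member of $\mathcal H(\beta_t)$. The last two balls are taken on $[0,M]\times[0,1]^d$, and $\alpha_t,\beta_t>0$.

Define

$$\zeta=\min_{t\le\tau}\ \min\Big\{\frac{\alpha_t+\beta_t}{d+1},\ \frac{\gamma_t}{\gamma_t+d}+\frac{\min(\alpha_t,\beta_t)}{d+1}\Big\}.$$

**Theorem 3 (Minimax rate).** *Consider the model defined by Conditions 1–3.*

*(i) The minimax error is $n^{-\min(\zeta,1/2)+o(1)}$. It is attained by $\hat\theta$ with the fits of Appendix D.*

*(ii) If $\zeta>1/2$, this estimator has worst-case error $O(n^{-1/2})$, and $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\operatorname{var}\varphi_1)$ at every law in the model.*

*In particular, no estimator has worst-case error $O(n^{-1/2})$ if $\zeta<1/2$.*

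The second exponent in $\zeta$ combines two scales. The boundary is uncertain in a layer of thickness $n^{-\gamma/(\gamma+d)}$. The nuisance functions are uncertain at the spacing $n^{-1/(d+1)}$ between observations. Our lower bound correlates perturbations at these two scales, and hides the correlation with a separate fluctuation of the density at each.

The exact exponent relies on rough densities. The loss of rate double robustness does not.

**Proposition 2 (Uniform design).** *Let $\tau=1$, and restrict the model of Theorem 3 to laws under which $(A,L)$ is uniform on its support, so that $\rho=1\{a\ge1\}$ is known. The minimax error is at least a constant times*

$$n^{-2(\gamma+\beta)/(\gamma+2\beta+d+1)},$$

*which is slower than $n^{-1/2}$ when $3\gamma+2\beta<d+1$.*

## 5 Illustrative example

Take $d=9$ covariates and $\gamma=3$ at every visit, so that the plug-in error of Remark 1 is about $n^{-1/4}$. The table gives minimax exponents. The known-boundary column follows from the same proofs with $\hat v_t=u_t$.

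| $(\alpha,\beta)$ | Known boundary | Unknown boundary |
|---|---|---|
| $(3,3)$ | $0.50$ | $0.50$ |
| $(1,5)$ or $(5,1)$ | $0.50$ | $0.35$ |
| $(1,1)$ | $0.20$ | $0.20$ |

The first two rows have the same total smoothness, and the same rate when the boundary is known. With an unknown boundary, efficient inference remains possible in the first row. In the second, no increase in the larger index restores the parametric rate.

## 6 Discussion

Positivity can be built into a shift policy without knowing the support, and often at no asymptotic cost. When the boundary is hard to estimate, however, each of the other two nuisance functions must be accurate in its own right. Our results do not conflict with those of Díaz et al. (2022). They show what their assumption of a known policy buys, and what can replace it.

We have not determined the subpolynomial factors, the critical case $\zeta=1/2$, the Hölder rate for $\gamma<1$, or the exact rate under smooth densities. The fits in Theorem 3 use the smoothness indices and $M$. Densities that vanish at the boundary lie outside our model.

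## Appendix A. Auxiliary results

Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the law. Throughout, $n$ is large. The first lemma is a standard boundary estimate, made one-sided.

**Lemma 1.** *Assume Conditions 1 and 2, and $u_t\in\mathcal H(\gamma)$ with $\gamma>0$. From order $n$ observations one can construct $\hat v_t$ such that, with probability at least $1-n^{-2}$,*

$$2\le\hat v_t\le u_t,\qquad\|u_t-\hat v_t\|_\infty\lesssim(\log n/n)^{\gamma/(\gamma+d)}.$$

*Proof.* Partition $[0,1]^d$ into cubes of side $\nu\asymp(\log n/n)^{1/(\gamma+d)}$, and let $b$ be a large multiple of $\nu^\gamma$. Call $u\in\mathcal H(\gamma)$ admissible if it lies above all observed doses and every cube contains an observation with $A_t\ge u(L_t)-b$. By a union bound, $u_t$ is admissible with probability at least $1-n^{-2}$. Choose an admissible $\hat u$, or set $\hat u=2$ if none exists.

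If both are admissible, each cube has a point where $u_t-\hat u\le b$ and a point where $u_t-\hat u\ge-b$. By continuity, it has a point where $|u_t-\hat u|\le b$.

On a block of cubes of side $N\nu$, the difference $u_t-\hat u$ is within $O((N\nu)^\gamma)$ of a Taylor polynomial. Markov's polynomial inequality bounds the oscillation of this polynomial on one cube by $O(1/N)$ times its supremum on the block. For a large constant $N$, that supremum is therefore at most twice its maximum at the selected points. Hence $\|u_t-\hat u\|_\infty\le c'b$ for a constant $c'$. Take $\hat v_t=\max(2,\hat u-c'b)$. ∎

For the lower bounds, fix an integer $K\ge2$ and put $\mu=n^{-2/K}$. Constants may depend on $K$.

For $i\in\{0,1\}$, there are a finitely supported law $\pi_i$ on $[1,2]$, a function $s_i$ with values $\pm1$, and a constant $c_i>0$ such that

$$E_{\pi_i}[s_i(z)z^j]=c_i\,1\{j=i\},\qquad0\le j\le K.\tag{5}$$

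To see this, solve the Vandermonde system for signed weights on $K+1$ points with moments $1\{j=i\}$. Let $s_i$ be the signs of the weights and $\pi_i$ their normalized absolute values.

**Lemma 2.** *Let $\tau=1$. Under a prior $\Pi$, let $\Lambda_1,\dots,\Lambda_J$ be independent and finitely valued, with $J=O(n/\mu)$. Let $f_\Lambda^\pm$ be uniformly bounded nonnegative functions of $o=(a,l,y)\in[0,3]\times[0,1]^d\times\{0,1\}$, and let $\theta_\Lambda^\pm$ be the parameters of the laws obtained by normalizing them. Suppose the following.*

*(a) Both functions have mass $m=m_0+\sum_jm_j(\Lambda_j)\ge2$, and*

$$m\,\theta_\Lambda^\pm=k_0+\sum_jk_j(\Lambda_j)\pm\Delta(\Lambda),$$

*where $m_0,k_0$ are nonrandom and $m_j,k_j=O(\mu/n)$ for $j\ge1$.*

*(b) There are sets $T_1,\dots,T_J$ of volume $O(\mu/n)$ such that $E_\Pi\prod_if_\Lambda^+(o_i)=E_\Pi\prod_if_\Lambda^-(o_i)$ for every finite configuration with at most $K$ points $(a_i,l_i)$ in each $T_j$.*

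*(c) Under the tilted prior $\tilde\Pi\propto e^{nm}\Pi$, one of $\Delta$ and $-\Delta$ exceeds $r\ge n^{-1/2}$ with probability tending to one.*

*Then the minimax error over these laws is $\gtrsim r$.*

*Proof.* Observe a Poisson process with intensity $nf_\Lambda^\pm$, where $\Lambda\sim\tilde\Pi$. Its likelihood is proportional to $e^{-nm}\prod_inf_\Lambda^\pm(o_i)$, and the tilt cancels the exponential. By (b), the two mixture densities agree unless some $T_j$ contains more than $K$ points. This event has probability $O(J\mu^{K+1})=O(1/n)$, so the total variation distance tends to zero.

The sums in (a) have variance $O(\mu/n)=o(r^2)$. The midpoint of $\theta_\Lambda^\pm$ is therefore within $o_P(r)$ of a nonrandom number $\bar\theta$. By (c), with probability tending to one the two parameters lie on fixed, opposite sides of $\bar\theta$, at distance $\gtrsim r$.

Since $m\ge2$, the process has at least $n$ points with probability tending to one. Apply an estimator to $n$ of them, chosen at random, and compare it with $\bar\theta$. If its worst-case error were a small enough multiple of $r$, this test would err with probability at most $1/4+o(1)$ under each mixture. That is a contradiction. ∎

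Under $\tilde\Pi$ the $\Lambda_j$ remain independent, and their probabilities change by factors $1+O(\mu)$.

## Appendix B. Second-order remainder (Proposition 1)

Drop the index $t$, condition on $H_t$, and write $N=1\{A>v\}$. Let $w_v$ be the weight in (1). Applying (1) to $e$ and (2) to $q^\dagger$ gives

$$E[q^\dagger(\mathsf d_u(A))]=E[q'(\mathsf d_v(A))+w_ve+N\rho\nabla q^\dagger].$$

By (3),

$$E[\varphi']=E[q'(\mathsf d_v(A))+w'(g_C/g_C')e+N\rho'\nabla q'].$$

Subtract the first display from the second, and use

$$w'-w_v=\rho'-\rho+N\rho,\qquad\rho'\nabla q'-\rho\nabla q^\dagger=(\rho'-\rho)\nabla q'-\rho\nabla e.$$

Since $e(A)-\nabla e(A)=e(A-1)$, we obtain (4). ∎

## Appendix C. Rate and weak convergence (Theorem 1)

Fix the fits for one fold, with $1\le\hat v_t\le u_t$. Define

$$\mathcal E_t=E[\hat\varphi_t-q_t(\mathsf d_{u_t}(A_t))\mid H_t],\qquad\mathcal E_{\tau+1}=0.$$

Proposition 1 and the definitions give

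$$\begin{aligned}\mathcal E_t&=\mathrm{Rem}_t+E[(q_t^\dagger-q_t)(\mathsf d_{u_t}(A_t))\mid H_t],\\q_t^\dagger-q_t&=E[R_{t+1}\mathcal E_{t+1}\mid C_t=1,A_t,H_t].\end{aligned}\tag{6}$$

The weight in (1) and $1/g_{C,t}$ are bounded. Hence

$$|P\hat\varphi_1-\theta|=|E\mathcal E_1|\lesssim\sum_t\|\mathrm{Rem}_t\|_1.$$

Apply Cauchy–Schwarz to the first line of (4). For the second line, the event $A_t>\hat v_t$ has probability at most $Mb_t$. Condition 1 also gives $\|1\{a\ge1\}e_t(a-1)\|_p\lesssim\|e_t\|_p$. Hölder's inequality and boundedness therefore yield

$$|P\hat\varphi_1-\theta|\lesssim r_n.\tag{7}$$

The held-out average has conditional variance $O(1/n)$, which proves (i).

For (ii), we show by backward induction that $\|\hat\varphi_t-\varphi_t\|_2=o_P(1)$. If this holds at $t+1$, Jensen's inequality gives $\|q_t^\dagger-q_t\|_2=o_P(1)$, so $\|\hat q_t-q_t\|_2=o_P(1)$.

Outside an event of probability at most $2Mb_t$, the policies $\mathsf d_{\hat v_t}$ and $\mathsf d_{u_t}$ agree and the last term of (3) vanishes. There, $\hat\varphi_t-\varphi_t$ is a bounded combination of the error at $t+1$ and of nuisance errors evaluated at $A_t$ or $\mathsf d_{u_t}(A_t)$. All of these tend to zero in $L_2$, using (1) for the last.

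Chebyshev's inequality on each fold and (7) now give $\hat\theta-\theta=(P_n-P)\varphi_1+o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎

## Appendix D. Upper bounds (Theorems 2 and 3)

For Theorem 2, apply Lemma 1 to half the sample. Average (3), evaluated at the pilots, over the other half. The bound follows from (7).

### D.1 The fits for Theorem 3

Work within one training sample. Use half of it for the $\hat v_t$, and condition on estimates satisfying the conclusion of Lemma 1. The estimator will be bounded, so the complementary event is negligible.

Let $1/\lambda$ be an integer with $k:=n\lambda^{d+1}\asymp(\log n)^3$, and let the integer $J$ be a large multiple of $\log n$. From the other half take, for each $t$, one group of expected size $\asymp n$ and $J+1$ groups of expected size $\asymp n/\log n$. Give these disjoint groups independent Poisson sizes, with constants chosen so that running out of observations has exponentially small probability. We may then treat the groups as independent Poisson processes. Empirical moments are normalized by expected group sizes.

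Partition the space of $x=(a,l)$ into grid cubes $Q$ of side $\lambda$. Assign to each a window $W$. If $Q\subset\{a\le3/2\}$, let $W=Q$. Otherwise, translate $Q$ down in $a$ by a large constant multiple of $\lambda$. Since $u_t\ge2$ is Lipschitz, $W$ lies in the support whenever $Q$ meets it. Also, $W\subset\{a\ge1\}$ whenever $Q\subset\{a\ge1\}$.

Let $\mathbf p(x)$ list the monomials of degree at most $\max(\alpha_t,\beta_t)$ in $(x-x_Q)/\lambda$, where $x_Q$ is the centre of $Q$. Define

$$G=\lambda^{-d-1}E[R_t(1_W\mathbf p\mathbf p^\top)(A_t,L_t)],\qquad\mathbf m=\lambda^{-d-1}E[R_t(1_W\mathbf p)(A_t+1,L_t)].$$

For cubes meeting the support, the density bounds place the eigenvalues of $G$ in a fixed interval $[2c_-,c_+]\subset(0,\infty)$.

**Density ratio.** Set $\hat\rho_t=0$ for $a<1$. On the other cubes, compute $\hat G_1,\dots,\hat G_J$ and $\hat{\mathbf m}$ from the $J+1$ small groups. Let $\hat\rho_t(x)$ be

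$$\frac1{2c_+}\,\mathbf p(x)^\top\sum_{j=0}^J\ \prod_{i=1}^j\Big(I-\frac{\hat G_i}{2c_+}\Big)\hat{\mathbf m},\tag{8}$$

truncated in absolute value at a large constant.

By independence, the mean of (8) is a partial Neumann series for $\mathbf p^\top G^{-1}\mathbf m$. Its error is $O(\lambda^{\alpha_t})$ by the choice of $J$. Moreover, $\mathbf m=\lambda^{-d-1}E[R_t\rho_t1_W\mathbf p]$, so $\mathbf p^\top G^{-1}\mathbf m$ is the weighted least squares approximation of $\rho_t$ on $W$. By Taylor's theorem, it is within $O(\lambda^{\alpha_t})$ of $\rho_t$ on the supported part of $Q$.

By Bernstein's inequality, $\|\hat G_i-G\|\le c_-$ for all $i$ and $\|\hat{\mathbf m}-\mathbf m\|\le1$, except with probability $O(e^{-c(\log n)^2})$. On this event, every matrix factor in (8) has norm at most $1-c_-/(2c_+)$, so truncation is inactive. Telescoping the products bounds the deviation of (8) from its mean by a constant times $\|\hat{\mathbf m}-\mathbf m\|$ plus a geometrically weighted sum of the $\|\hat G_i-G\|$. Each of these has second moment $O(\log n/k)$.

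By independence, the second moment of (8) is $n^{O(1)}$. Cauchy–Schwarz then shows that truncation changes its mean by less than any power of $n$. Uniformly on the support, we obtain

$$|E\hat\rho_t-\rho_t|\lesssim\lambda^{\alpha_t},\qquad\operatorname{var}\hat\rho_t\lesssim(\log n)/k.\tag{9}$$

**Regression.** Using the large group, regress $\tilde Y_{t+1}$ on $\mathbf p$ within $W$, and evaluate the fit on $Q$. Return zero unless the empirical version of $G$ has eigenvalues in $[c_-,2c_+]$.

This is a linear smoother with $O(k)$ weights, each of size $O(1/k)$. By backward induction, all fits and pseudo-outcomes are bounded. The smoother reproduces polynomials except on an event whose probability is smaller than any power of $n$. Applied to bounded responses with conditional mean $q_t$, it therefore gives a fit $\hat q_t^0$ with

$$|E\hat q_t^0-q_t|\lesssim\lambda^{\beta_t},\qquad\operatorname{var}\hat q_t^0\lesssim1/k.\tag{10}$$

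### D.2 The remainder

Put $\bar b_t=(\log n/n)^{\gamma_t/(\gamma_t+d)}$ and

$$r=\sum_t\big(\lambda^{\alpha_t+\beta_t}+\bar b_t\lambda^{\min(\alpha_t,\beta_t)}\big)+\frac1{\sqrt n\log n}.$$

By Condition 2, $\mathcal E_t$ depends on the history only through $L_t$. We prove by backward induction that

$$E\Big(\int\omega(l)\,\mathcal E_t(l)\,dl\Big)^2\lesssim r^2\quad\text{for every nonrandom }\omega\text{ with }|\omega|\le1.\tag{11}$$

Assume (11) at $t+1$. Transition densities are bounded, so (6) shows that $(q_t^\dagger-q_t)(x)$ has root mean square $O(r)$, uniformly in $x$. By (6), it remains to bound $\int\omega\,\mathrm{Rem}_t$.

Let $\hat q_t^0$ be the smoother applied to the responses $\tilde Y_{t+1}-(q_t^\dagger-q_t)(A_t,L_t)$. Its design is independent of the later fits, and its weights have bounded absolute sum. Thus $\hat q_t-\hat q_t^0$ also has root mean square $O(r)$ at each point. We may therefore replace $(q_t^\dagger,\hat q_t)$ in (4) by $(q_t,\hat q_t^0)$, at a cost of $O(r)$.

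Condition on the later fits, and put $U=\hat\rho_t-\rho_t$ and $V=q_t-\hat q_t^0$. The integrand in (4) becomes

$$UV+1\{a>\hat v_t\}\{U\nabla q_t-U\nabla V+\rho_tV(a-1)\}.$$

The fields $U$ and $V$ are independent. By (9) and (10), the mean of the integral is $O(\lambda^{\alpha_t+\beta_t}+\bar b_t\lambda^{\min(\alpha_t,\beta_t)})$.

After expanding $\nabla V$, each term takes independent values at points more than a constant multiple of $\lambda$ apart. The variance of its integral is thus at most a constant times $\lambda^{d+1}=k/n$ times the integral of its pointwise variance. For a term containing both $U$ and $V$, this is of order at most

$$\frac kn\Big(\frac{\log n}{k^2}+\frac{\lambda^{2\beta_t}\log n}{k}+\frac{\lambda^{2\alpha_t}}k\Big)\lesssim\frac1{n(\log n)^2}.$$

The other terms are supported on a set of volume $O(\bar b_t)$ and have variance $O(\bar b_t\log n/n)$. This proves (11).

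At $t=1$, (11) gives $E(P\hat\varphi_1-\theta)^2\lesssim r^2$. Hence $E|\hat\theta-\theta|\lesssim n^{-1/2}+n^{-\zeta}(\log n)^{O(1)}$.

If $\zeta>1/2$, then $r=o(n^{-1/2})$. All nuisance errors tend to zero in $L_2$, so the argument of Appendix C, with this bound in place of (7), proves Theorem 3(ii). ∎

## Appendix E. Lower bounds (Theorems 2 and 3)

We first take $\tau=1$, with no competing events. A law is specified by an unnormalized density $f(a,l)$ and the regression $q$ of a binary outcome.

Let $q_0(a)$ be smooth and monotone, equal to $1/2$ for $a\le7/4$ and to $1/2+c_*$ for $a\ge9/4$, with $c_*>0$ small. The pilots for Theorem 2 are $\rho'=1\{a\ge1\}$ and $q'=q_0$. Translations of sets act on the coordinate $a$, and $c$ denotes a sufficiently small positive constant.

In every construction, $5/2\le u\le3$, $f\in[0.9,2.2]$ on the support, and $q\in[1/4,3/4]$. The density bounds in Conditions 1 and 2 follow. A factor of $f$ with period one in $a$ cancels from $\rho$, so it need not be smooth.

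### E.1 The parametric term

Take $u=5/2$, $q=q_0$ and $f=1+\vartheta\,1\{a\bmod1\in I\}$. At $\vartheta=0$, the mean of $q_0(\mathsf d_u(A))$ given $A\bmod1\in I$ is $1/2+2c_*/3$ for $I=(1/4,1/2)$, and $1/2$ for $I=(1/2,3/4)$. For at least one of these choices, $\theta$ has nonzero derivative in $\vartheta$. Le Cam's two-point method with $\vartheta=\pm cn^{-1/2}$ gives a lower bound of order $n^{-1/2}$.

We may therefore assume below that the separation is at least $n^{-1/2}$, as Lemma 2 requires.

### E.2 The boundary term for Hölder classes

**The two scales.** Let $\nu$ and $\lambda$ be the largest powers of $1/2$ with $\nu^{\gamma+d}\le\mu/n$ and $\lambda^{d+1}\le\mu/n$. Put $b=c\nu^\gamma$. Since $\gamma\ge1$, we have $\lambda\le\nu$ and $b\le\lambda/8$. Partition $[0,1]^d$ into coarse cubes $Q$ of side $\nu$, and each of these into fine cubes $B$ of side $\lambda$.

Fix a smooth function $\phi$ with values in $[0,1]$, supported inside the unit cube and equal to one on $[1/4,3/4]^d$. Write $\phi_Q$ and $\phi_B$ for its rescalings to $Q$ and $B$. Let $\chi$ be smooth, even, supported in $(-1/2,1/2)$, equal to one on $[-1/8,1/8]$, and of integral zero. Its integral on each side of zero then vanishes.

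For $B\subset Q$, define

$$\begin{aligned}S_Q&=\{(a,l):l\in Q,\ 5/2<a\le5/2+b\phi_Q(l)\},\\T_Q&=S_Q\cup(S_Q-1)\cup(S_Q-2),\\T_B&=\big\{(a,l):l\in B,\ \operatorname{dist}(a,\{\tfrac12,\tfrac32,\tfrac52\})<\lambda/2\big\}\setminus T_Q.\end{aligned}$$

The sets $T_Q$ and $T_B$ are disjoint, have volume $O(\mu/n)$, and number $O(n/\mu)$.

**The prior.** Independently, draw $\sigma_Q$ uniformly from $\{0,1\}$, $z_Q\sim\pi_1$ and $z_B\sim\pi_0$. The components of $\Lambda$ are the pairs $(\sigma_Q,z_Q)$ and the $z_B$. Set

$$u=5/2+b\sum_Q\sigma_Q\phi_Q.$$

Let $z(a,l)$ equal $z_Q$ on $T_Q$, $z_B$ on $T_B$, and one elsewhere. It has period one in $a$ on $[0,3]$. Define

$$\xi_B=(2\sigma_Q-1)\,s_1(z_Q)\,s_0(z_B),$$

$$\Xi(a,l)=\sum_B\xi_B\phi_B(l)\Big\{\chi\Big(\frac{a-3/2}\lambda\Big)-\chi\Big(\frac{a-1/2}\lambda\Big)\Big\}.$$

We use two versions:

$$\begin{array}{llll}\text{ratio version:}&f^\pm=z(1\pm\kappa\Xi)1\{a\le u\},&q^\pm=q_0,&\kappa=c\lambda^\alpha;\\\text{regression version:}&f^\pm=z\,1\{a\le u\},&q^\pm=q_0\pm\kappa\Xi,&\kappa=c\lambda^\beta.\end{array}$$

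For $a\ge1$, the ratio $\rho$ is $\{1\pm\kappa\Xi(a-1)\}/\{1\pm\kappa\Xi(a)\}$ in the first version and one in the second. Derivatives of order $j$ are $O(\lambda^{-j})$ for $\Xi$ and $O(b\nu^{-j})$ for $u-5/2$. Condition 3 therefore holds for small $c$.

**Hypothesis (a).** Periodicity gives $\int z\Xi=0$, so the mass does not depend on the sign. The integral $m\theta^\pm=\int f^\pm\,(q^\pm\circ\mathsf d_u)$ is affine in $\pm\kappa$. At $\kappa=0$, both $f$ and this integrand depend on $T_j$ only through $\Lambda_j$, and are nonrandom outside these sets. This proves (a).

**Hypothesis (b).** In both versions, the joint density has the form

$$z\,1\{a\le u\}\,\{p_0(a,y)\pm\kappa\,\Xi\,p_1(a,y)\},$$

with $p_0,p_1$ nonrandom. Different coarse cubes are independent, so consider the points over one $Q$ and expand the product of their densities. Only terms with an odd number of factors $\Xi$ depend on the sign. We show that each such term has expectation zero.

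Some fine cube $B$ carries an odd number of these factors. The expectation over $z_B$ is then $E[s_0(z_B)z_B^j]$, where $j\le K$ counts the points in $T_B$. By (5), it vanishes unless $j=0$. If $j=0$, the points carrying those factors lie in $T_Q\setminus S_Q$, so that set contains at least one point.

The expectation over $(\sigma_Q,z_Q)$ is

$$E[(2\sigma_Q-1)\sigma_Q^{\,i}]\;E[s_1(z_Q)z_Q^{\,j'}],$$

where $i$ counts the points in $S_Q$, $j'\le K$ counts those in $T_Q$, and $0^0=1$. If $i=0$, the first factor vanishes. If $i\ge1$, then $j'\ge2$ and the second factor vanishes. This proves (b).

**Hypothesis (c).** Put $I_B=b\int\phi_Q\phi_B$, so that $\sum_BI_B\asymp b$.

In the ratio version, $\Delta=\kappa\int z\Xi\,(q_0\circ\mathsf d_u-1/2)$. On the support of $\Xi$, the last factor is $c_*$ for doses near $3/2$ with $a\le u-1$, and zero otherwise. The part below $3/2$ integrates to zero. Hence

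$$\Delta=c_*\kappa\sum_B\xi_B\sigma_Qz_QI_B.\tag{12}$$

In the regression version, (1) gives $\Delta=\kappa\int z\Xi\,(1\{a\ge1\}+1\{a>u-1\})$. The part below $3/2$ again contributes zero. Above $3/2$, the weight is $2-\sigma_Q$ on $S_Q-1$ and $2$ elsewhere. The bump belonging to $B$ integrates to $I_B$ and $-I_B$ on these two parts. Hence

$$\Delta=\kappa\sum_B\xi_B\{(2-\sigma_Q)z_Q-2z_B\}I_B.\tag{13}$$

Under $\Pi$, we have $E[\xi_B\sigma_Qz_Q]=c_0c_1/2>0$ and $E[\xi_Bz_Q]=E[\xi_Bz_B]=0$. Tilting changes these expectations by $O(\mu)$. In both versions, therefore, $|E_{\tilde\Pi}\Delta|\asymp\kappa b$.

The contributions of the $\nu^{-d}$ coarse cubes are independent, and each is $O(\kappa b\nu^d)$. Chebyshev's inequality gives (c) with $r\asymp\kappa b$. Lemma 2 now yields a lower bound of order

$$(\mu/n)^{\gamma/(\gamma+d)+\min(\alpha,\beta)/(d+1)}.$$

Since $K$ is arbitrary, this is the boundary exponent in Theorem 3.

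### E.3 The boundary term for black-box estimates

For any $\gamma>0$, use the preceding construction without the fine cubes. Put

$$\xi_Q=(2\sigma_Q-1)s_1(z_Q),\qquad\Xi=\sum_Q\xi_Q(1_{S_Q-1}-1_{S_Q-2}).$$

Hypothesis (a) holds as before. Every factor $\Xi$ now comes from a point of $T_Q\setminus S_Q$, so the last step of the proof of (b) applies directly. Formulas (12) and (13) become

$$\Delta=c_*\kappa\sum_Q\xi_Q\sigma_Qz_Q|S_Q|,\qquad\Delta=\kappa\sum_Q\xi_Q(2-\sigma_Q)z_Q|S_Q|.$$

Again (c) holds with $r\asymp\kappa b$.

In each version, one pilot is exact and the other has $L_p$ error $O(\kappa b^{1/p})$. Take $\kappa=c\min(1,\epsilon b^{-1/p})$, with $\epsilon=\epsilon_\rho$ in the ratio version and $\epsilon=\epsilon_q$ in the regression version. The lower bound is of order $\min(b,b^{1-1/p}\epsilon)$. Since $b\gtrsim\mu b_*$ and $K$ is arbitrary, this is the boundary term in Theorem 2.

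### E.4 The product term

Take $u=5/2$, with $\lambda$ as in E.2. Partition $(5/4,3/2)\times[0,1]^d$ into cubes $B$ of side $\lambda$, and let $\psi_B$ be rescalings of a nonzero smooth bump with integral zero.

Let $z=z_B\sim\pi_1$ on $T_B=(B-1)\cup B\cup(B+1)$, and $z=1$ elsewhere. With independent uniform signs $\omega_B$, set on the support

$$f=z\Big(1+\kappa_\rho\sum_B\omega_B\psi_B\Big),\qquad q^\pm=q_0\pm\kappa_q\sum_B\omega_Bs_1(z_B)\psi_B(a-1,l).$$

Hypothesis (a) holds with $\Lambda_B=(z_B,\omega_B)$ and

$$\Delta=\kappa_\rho\kappa_q\sum_Bz_Bs_1(z_B)\int\psi_B^2.$$

By (5) and Chebyshev's inequality, (c) holds with $r\asymp\kappa_\rho\kappa_q$.

For (b), a term that depends on the sign has an odd number of regression factors from some $B$. By (5), its expectation vanishes unless $T_B$ contains exactly one point. That point lies in $B+1$, where $f$ has no bump. Thus $\omega_B$ appears to the first power, and the expectation again vanishes.

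For Theorem 2, take $(\kappa_\rho,\kappa_q)=c(\epsilon_\rho,\epsilon_q)$. For Theorem 3, take $(\kappa_\rho,\kappa_q)=c(\lambda^\alpha,\lambda^\beta)$.

### E.5 Several time points

Place any of the constructions in E.1, E.2 and E.4 at time $t$, as the law of $(A_t,L_t,Y_{t+1})$, independently of the past. At all other times, let covariates be uniform, let doses be uniform on $[0,5/2]$, and let no events occur.

The earlier regressions are the constant $\theta$, and the later ones equal one. Conditions 1–3 hold, the parameter is unchanged, and the added variables carry no information. Maximizing the lower bounds over $t$ completes the proofs of Theorems 2 and 3. ∎

## Appendix F. Uniform design (Proposition 2)

Use the regression version of E.2 with $\lambda=\nu$, $z\equiv1$, $q_0\equiv1/2$ and $\xi_Q=2\sigma_Q-1$. Do not tilt the prior, and leave $\nu$ to be chosen. By (13),

$$\theta^\pm=\frac12\mp\frac\kappa m\sum_Q\sigma_QI_Q,$$

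so the separation is of order $\nu^{\gamma+\beta}$ with probability tending to one.

Consider the Poisson experiment with intensity $n$ times the unnormalized joint density. Over one cube $Q$, let $F_\sigma$ be the law of the points in $S_Q$. Let $G_\pm$ be the law of the remaining points when the regression bump has sign $\pm$. The two mixtures are

$$\tfrac12(F_1\otimes G_\pm+F_0\otimes G_\mp).$$

Their difference and their sum both factorize. Their squared Hellinger distance is therefore at most

$$\frac12\int\frac{(dF_1-dF_0)^2}{dF_1+dF_0}\int\frac{(dG_+-dG_-)^2}{dG_++dG_-}\ \lesssim\ n\nu^{\gamma+d}\cdot n\nu^{2\beta+d+1}.$$

Here the first integral is at most $2n|S_Q|$. The second is at most twice the squared Hellinger distance between the two Poisson intensities.

Summing over the $\nu^{-d}$ independent cubes gives $O(n^2\nu^{\gamma+2\beta+d+1})$. Take $\nu$ to be a power of $1/2$ of order $c\,n^{-2/(\gamma+2\beta+d+1)}$. The total variation distance is then at most $1/4$, and the testing argument of Lemma 2 gives the result. ∎
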